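# Near-Minimax Online Task Scheduling With Variable Workers: Capacity and Dimension Enter Additively

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A crowdsourcing platform assigns $N$ tasks with $m$-dimensional features to $M$ workers whose service vectors vary at random. For nondecreasing concave $\pi$-Lipschitz utilities and tasks that share a window of $T$ slots, Li and Cai state a regret bound of $\tilde O(\pi NMm\sqrt T)$ and a capacity violation of order $\sqrt T$. We determine the optimal regret up to logarithmic factors. Assume that service vectors lie in the unit ball and are independent across workers and i.i.d. over time, and that the work done on each assignment is observed. If a worker can hold $K$ tasks and $T\ge m$, our scheduler never exceeds a capacity and has regret $\tilde O(\pi(M(K+\sqrt m)\sqrt T+N))$ in realized utility. Thus the cost of the dimension does not grow with the capacity, and the number of tasks contributes an additive term. We prove a matching lower bound when $2\le m\le\min\{N,T\}$ and $2K\le N\le MKT$. Both bounds extend to unequal capacities and to additional task-specific noise.

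**INDEX TERMS** Crowdsourcing, combinatorial bandit, concave utility, parameter noise, minimax regret.

## I. INTRODUCTION

A large crowdsourcing task, such as a long translation, is divided into small pieces that many workers process in parallel. Its utility is a concave function of the work completed. The platform does not know the skills of its workers, and their performance changes from slot to slot, so it must learn while it schedules.

Li and Cai [1] model a task by a known vector and a worker by a random service vector. Their main result, Theorem 4, treats tasks that are present in all $T$ slots. It states the regret bound
$$O\Big(\pi NMm\sqrt{T\ln\tfrac{1+Tm}{\delta}\ln T}\Big)+2\pi N\ln\tfrac{MT}{\delta}.\tag{1}$$

Three obstacles stand between (1) and the optimal rate. (i) All tasks held by a worker in one slot see the same service vector, so their outcomes are correlated. (ii) An allocation that measures one group of tasks well may say little about another. (iii) Even with known mean rates, random shortfalls of individual tasks can add up to order $\sqrt{NT}$, and concave utilities do not let surpluses cancel them.

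We keep the common window and the monotone concave Lipschitz utilities. We assume independent workers, i.i.d. service vectors in the unit ball, and observed work. Let $K_i$ be the capacity of worker $i$. We also allow task-specific noise of size $\sigma\le1$ in the work; $\sigma=0$ gives the work model of [1]. Put
$$b_i=K_i+\sqrt m+\sigma\sqrt{K_im},\qquad B=\sum_{i=1}^M b_i.\tag{2}$$

Our contributions are as follows.

- We give an estimator that cancels most of the shared noise within each slot. After $n\ge m$ slots, its confidence intervals have total width $\tilde O(b_i/\sqrt n)$ when weighted by the allocation.
- We give a scheduler with no capacity violation and regret $\tilde O(\pi(B\sqrt T+N))$ for $T\ge m$. For $\sigma=0$, this replaces the factor $Nm$ per worker in (1) by $K_i+\sqrt m$. Our logarithmic factors are larger than those in (1).
- We prove that this rate is optimal up to logarithmic factors when $2\le m\le\min\{N,T\}$ and $2\max_iK_i\le N\le T\sum_iK_i$.

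*Organization:* Section II reviews earlier work, and Section III defines the model. Section IV treats estimation for one worker. Section V gives the scheduler, and Section VI gives the lower bound. Section VII concludes. The lemmas are proved in the Appendix.

## II. RELATED WORK

The analysis in [1] builds on work of Xu *et al.* [2] on variable machines. Agrawal and Devanur [3] introduced bandits with concave rewards. For a sum of $N$ Lipschitz utilities, their bound for linear contexts is proportional to $N$, to the dimension and to $\sqrt T$. Do *et al.* [4] treat general contexts. Pardeshi *et al.* [5] obtain $\tilde O(N+\sqrt{NKT})$ for one pool of $K$ resources, without features and with welfare evaluated at expected outcomes.

For $K$ simultaneous plays with linear means and additive noise, Takemura *et al.* [6] obtain $\tilde O(m\sqrt{KT}+mK)$. Their matching lower bound uses noise that is independent across arms. Shibukawa *et al.* [7] reach the same order for approximate regret with utilities that are concave within each slot. Both papers allow changing features, which we do not. Ezer *et al.* [8] study a random parameter vector, as we do. For one play and a linear objective, their leading term is $\tilde O(\sqrt{mT})$ on a finite action set. We show that the dimension term stays at this order for every $K$ when $\sigma=0$. To our knowledge, the rate $(K+\sqrt m)\sqrt T$ is new even for one worker with linear utilities.

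Several of our tools come from other work. Cancelling noise by querying one random function several times goes back to multi-point bandit feedback [9]. Adding an unbiased correction to a linear prediction is the principle of SEGA [10], and Hutch++ [11] obtains a similar gain in trace estimation. Our residual bound is the Widrow–Hoff argument [12]. Our weights are a capped form of $\ell_1$ Lewis weights [13], and we round by systematic sampling [14].

Planning in epochs with an exploration penalty was used for concave objectives in [15]. Infrequent re-solving is familiar in revenue management [16]. Our lower bound uses the change of measure of [17] and extends the idea of placing noise in a separate coordinate [18].

## III. PROBLEM FORMULATION AND SYSTEM MODEL

### A. PROBLEM FORMULATION

All $N$ tasks are available in slots $1,\dots,T$. Task $j$ has a known vector $v_j\in[0,1]^m$ with $\|v_j\|_2\le1$. Its utility $F_j:[0,\infty)\to\mathbb R$ is known, nondecreasing, concave and $\pi$-Lipschitz.

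Worker $i$ has resource $C_i$ and spends $r_i$ per assignment. It can therefore hold $K_i=\min\{N,\lfloor C_i/r_i\rfloor\}$ distinct tasks, and we assume $K_i\ge1$. Its service vector $w_i^t\in[0,1]^m$ satisfies $\|w_i^t\|_2\le1$, as in [1, Sec. VI].

In slot $t$ the scheduler uses past observations to choose a set $S_i(t)$ for each worker, with $|S_i(t)|\le K_i$. Each $j\in S_i(t)$ receives the work
$$Y_{ij}(t)=\langle v_j,w_i^t\rangle+\eta_{ij}(t)\in[0,1],$$
and the scheduler observes this amount. Given $w_i^t$, the terms $\eta_{ij}(t)$ are independent over $j$, have mean zero, and satisfy $|\eta_{ij}(t)|\le\sigma$. The pairs $(w_i^t,\eta_{i\cdot}(t))$ are independent over $(i,t)$, with unknown laws that do not depend on $t$. The scheduler knows $T$ and $\sigma\in[0,1]$.

Write $\mu_{ij}=\mathbb E Y_{ij}(t)$, and let $X_j$ be the total work received by task $j$. The goal is to maximize $\sum_jF_j(X_j)$.

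### B. PERFORMANCE METRICS

Let $\mathcal P=\{x\in[0,1]^{M\times N}:\sum_jx_{ij}\le K_i\text{ for all }i\}$. For a nonnegative matrix $u$, define
$$\Phi(x;u)=\frac1{\pi T}\sum_jF_j\Big(T\sum_ix_{ij}u_{ij}\Big),\qquad \Phi^*=\max_{x\in\mathcal P}\Phi(x;\mu).$$
The regret and the fit are
$$\mathrm{Reg}(T)=\pi T\Phi^*-\sum_jF_j(X_j),\qquad \mathrm{Fit}(T)=\sum_{i,t}\big(r_i|S_i(t)|-C_i\big)_+.$$
The benchmark $\pi T\Phi^*$ is at least the value of every integer schedule at the mean rates. By Jensen's inequality, it is also at least the expected utility of every scheduler, including one that knows the laws.

The regret in [1, Eq. (6)] compares $f_j(X_j^*)$ with $Tf_j(X_j/T)$. Take $F_j(X)=Tf_j(X/T)$. If $f_j(0)\ge0$, concavity gives $f_j\le F_j$. Our regret then dominates that one, with the optimal work $X_j^*$ evaluated at the mean rates. Taking $F_j=f_j$ instead covers the original problem P1 of [1].

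### C. NOTATION AND TAIL BOUNDS

Fix $\delta\in(0,1)$ and put $L=\lceil\ln(7MNT/\delta)\rceil$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides powers of $L$. We write $\|z\|_A^2=z^\top Az$.

If $S$ is a sum of independent variables in $[0,c]$ and $\mathbb ES=\lambda$, the Chernoff bounds give
$$\Pr(S<\lambda-\sqrt{2c\lambda L})\le e^{-L},\quad \Pr(S>2\lambda+cL)\le e^{-L},\quad \Pr(S>2\lambda)\le e^{-\lambda/(3c)}.\tag{3}$$

We also use the empirical Bernstein inequality [19, Thm. 1]. Take $n$ i.i.d. variables in an interval of length $c$, with empirical variance $V$. With probability at least $1-3e^{-L}$, their average is within $\sqrt{2VL/n}+3cL/n$ of their mean.

## IV. RATE ESTIMATION FOR A SINGLE WORKER

In this section we drop the index $i$ and put $\gamma=b/\sqrt m=K/\sqrt m+1+\sigma\sqrt K$. Fix $x\in[0,1]^N$ with $\sum_jx_j\le K$. Only tasks with $x_j>0$ take part. Inverses and determinants are taken on the span of their vectors.

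### A. DESIGN OF THE SAMPLING RULE

Start with one block per task, and call $q_H=\sum_{j\in H}x_j$ the mass of block $H$. Merge two blocks as long as some pair has total mass at most 1. At the end, at most one block has mass at most $1/2$.

Lay the blocks out in $[0,K)$ as consecutive half-open intervals of lengths $q_H$. In each slot, draw $U$ uniformly from $[0,1)$ and select the blocks that contain one of $U,U+1,\dots,U+K-1$. From each selected block $H$, independently draw one task, choosing $j$ with probability $x_j/q_H$.

We call this *sampling with $x$*. It assigns at most $K$ distinct tasks, and it assigns task $j$ with probability exactly $x_j$.

### B. ESTIMATION OF THE SERVICE RATE

**Lemma 1:** *There are weights $\beta_j\in(0,K/m]$ such that $A=\sum_jx_j\beta_jv_jv_j^\top$ satisfies*
$$\beta_j\|v_j\|_{A^{-1}}\le1\ \text{ for all } j,\qquad \sum_jx_j/\beta_j\le2m.$$

The proof is in Appendix A.

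Put $A_H=q_H^{-1}\sum_{j\in H}x_j\beta_jv_jv_j^\top$. In a given slot, let $H_1,H_2,\dots$ be the selected blocks from left to right, and let $j_1,j_2,\dots$ be their tasks. After the slot, set $\theta_1=0$ and compute
$$\rho_s=Y_{j_s}(t)-\langle v_{j_s},\theta_s\rangle,\qquad \theta_{s+1}=\theta_s+\rho_sv_{j_s},$$
$$\hat w=A^{-1}\sum_s\big(A_{H_s}\theta_s+\beta_{j_s}\rho_sv_{j_s}\big).\tag{4}$$
The predictor $\theta_s$ restarts in every slot. It tracks the current vector $w^t$, so it absorbs the noise that the tasks share.

Repeat this for $n\le T$ slots. In each slot, clip $\langle v_j,\hat w\rangle$ to $[-R_j,R_j]$, where $R_j=10L\gamma/\beta_j$. Let $\hat\mu_j$ be the average of the clipped values, and let $Q_j$ be the average of their squares. Report the interval
$$\hat\mu_j\pm\mathrm{rad}_j,\qquad \mathrm{rad}_j=\sqrt{2Q_jL/n}+7R_jL/n.\tag{5}$$

### C. THE ESTIMATOR'S PERFORMANCE

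**Theorem 1:** *With probability at least $1-4Ne^{-L}$, every interval (5) contains its mean $\mu_j$, and*
$$\sum_j2x_j\,\mathrm{rad}_j\le16\,b\sqrt{L/n}+360\,b\sqrt m\,L^2/n.$$

**Lemma 2:** *The estimator (4) satisfies $\mathbb E\langle v_j,\hat w\rangle=\mu_j$ and $\mathbb E\|\hat w\|_A^2\le8\gamma^2$. For every integer $a\ge1$,*
$$\Pr(\|\hat w\|_A>2\gamma+8\gamma a)\le4^{-a}.$$

The proof is in Appendix B.

*Proof of Theorem 1:* Lemma 1 gives $|\langle v_j,\hat w\rangle|\le\|\hat w\|_A/\beta_j$. Also $R_j\ge(2\gamma+8\gamma L)/\beta_j$ and $4^{-L}\le1/(7T)$. By Lemma 2, clipping therefore changes the mean by at most
$$\frac{8\gamma}{\beta_j}\sum_{a\ge L}4^{-a}\le\frac{R_j}n.$$
The empirical variance is at most $Q_j$. The empirical Bernstein inequality now shows that (5) contains $\mu_j$ with probability at least $1-3e^{-L}$.

Let $\nu_j^2=\mathbb E\langle v_j,\hat w\rangle^2$. By (3), $Q_j\le2\nu_j^2+R_j^2L/n$ with probability at least $1-e^{-L}$. In that case $\mathrm{rad}_j\le2\nu_j\sqrt{L/n}+9R_jL/n$. The Cauchy–Schwarz inequality and the two lemmas give
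$$\sum_jx_j\nu_j\le\Big(\sum_j\frac{x_j}{\beta_j}\Big)^{1/2}\big(\mathbb E\|\hat w\|_A^2\big)^{1/2}\le4b,\qquad \sum_jx_jR_j\le20Lb\sqrt m.$$
A union bound over $j$ completes the proof. □

## V. ONLINE SCHEDULING FOR MULTIPLE WORKERS

### A. DESIGN OF THE ONLINE ALGORITHM

Let $a_k=(1+\frac1{4L})^k$. Episode $k$ has length $T_k=2\lceil a_k\rceil$, except that the last episode, numbered $E$, is cut off at the horizon.

*Planning.* At the start of episode $k$, we hold an interval $[l^k_{ij},u^k_{ij}]\subseteq[0,1]$ for each $\mu_{ij}$. Let $\omega^k=u^k-l^k$, and let $h(p)=p\ln(1/p)$ with $h(0)=0$. The plan $x^k$ maximizes the concave function
$$\Psi_k(x)=\Phi(x;u^k)+\sum_{i,j}\omega^k_{ij}\,h(x_{ij})\tag{6}$$
over $\mathcal P$. The entropy term spreads assignments over the pairs that are still uncertain.

*Repair.* Put two workers in the same class if their values of $\lfloor\log_2K_i\rfloor$ agree. For a class $I$, let $K_I=\sum_{i\in I}K_i$, and let $\mathcal P_I$ be the restriction of $\mathcal P$ to its rows. Within episode $k$, define
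$$\lambda_j(y)=\sum_{i\in I}y_{ij}l^k_{ij},\qquad D(d,r)=\min_{y\in\mathcal P_I}\sum_j\big(d_j-r\lambda_j(y)\big)_+.\tag{7}$$
This linear program measures how much of a demand vector $d$ cannot be met in $r$ slots at the pessimistic rates.

**Algorithm 1: OER (Online scheduling by Estimation and Repair)**

Set $l^1=0$ and $u^1=1$. For $k=1,\dots,E$:

1. Compute $x^k$ from (6).
2. For all classes $I$ in parallel, let $y$ be the restriction of $x^k$ to $I$. Set $r=T_k$ and $d_j=T_k\lambda_j(y)$.
3. While $r\ge2$, run the following *stage*.
   - Each $i\in I$ samples with $y_{i\cdot}$ for $\lfloor r/2\rfloor$ slots, independently of the others.
   - Subtract from $d_j$ the work that the class delivered to task $j$.
   - Replace $r$ by $\lceil r/2\rceil$, and replace $y$ by a minimizer in (7).
4. Leave the one remaining slot idle.
5. If $k<E$, compute (5) from the first stage for every pair with $x^k_{ij}>0$, and intersect it with the old interval. If the intersection is empty, or if $x^k_{ij}=0$, keep the old interval.

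### B. OER ALGORITHM'S PERFORMANCE

**Theorem 2:** *In the model of Section III, OER always has $\mathrm{Fit}(T)=0$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=O\Big(\pi L^2B\sqrt T+\pi L^5\big(B\sqrt m+N\big)\Big).\tag{8}$$
*In particular, $\mathrm{Reg}(T)=\tilde O(\pi(B\sqrt T+N))$ when $T\ge m$.*

The first lemma below bounds the loss from planning, and the second bounds the loss in one stage.

**Lemma 3:** *Suppose that $l^k\le\mu\le u^k$ for all $k\le E$, and that for all $k<E$,*
$$\varepsilon_k:=\sum_{i,j}x^k_{ij}\omega^{k+1}_{ij}\le16B\sqrt{L/a_k}+360B\sqrt m\,L^2/a_k.\tag{9}$$
*Then $\sum_kT_k\big(\Phi^*-\Phi(x^k;l^k)\big)=O(L^2B\sqrt T+L^5B\sqrt m)$.*

The proof is in Appendix C.

**Lemma 4:** *Suppose that $l^k\le\mu$ and $r\ge2$. Let class $I$ sample with a minimizer of (7) for $n=\lfloor r/2\rfloor$ slots, and let $Z$ be the vector of work delivered. Conditionally on the past, with probability at least $1-3|I|Ne^{-L}$,*
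$$D(d-Z,r-n)\le D(d,r)+5K_I\sqrt{nL}+3NL.$$

The proof is in Appendix D.

*Proof of Theorem 2:* The sampling rule never assigns more than $K_i$ tasks, so the fit is zero.

We have $\sum_{k<E}a_k\le T/2$, and hence $a_E=a_1+\frac1{4L}\sum_{k<E}a_k\le2+T/(8L)$. Since the $a_k$ grow geometrically,
$$E=O(L^2),\qquad T_k\le4a_k,\qquad \sum_{k\le E}\sqrt{a_k}=O(L\sqrt{a_E})=O(L+\sqrt{LT}).\tag{10}$$

For $k<E$, the first stage samples with $x^k$ for $\lceil a_k\rceil$ slots. Theorem 1 applies to it conditionally on the past and gives valid intervals and (9). Lemma 4 applies to every stage as long as the intervals are valid. This includes the first stage, where $x^k$ attains $D=0$. There are at most $T$ episodes and at most $T$ stages per class. Considering the first failure, all these conclusions hold together with probability at least $1-7MNTe^{-L}\ge1-\delta$. We work on this event.

Fix an episode and a class. There are $O(L)$ stages, with lengths at most $T_k,T_k/2,T_k/4,\dots$. At the end, $\sum_j(d_j)_+\le D(d,1)+K_I$. By Lemma 4, the unmet demand is therefore $O(K_I\sqrt{LT_k}+NL^2)$.

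The total demand set for task $j$ is $\bar X_j=\sum_kT_k\sum_ix^k_{ij}l^k_{ij}$. Summing over the $O(L)$ classes and over the episodes, and using (10), gives
$$\sum_j(\bar X_j-X_j)_+=O\big(LB\sqrt T+L^{3/2}B+L^5N\big).\tag{11}$$
The $F_j$ are monotone, Lipschitz and concave, and $\sum_kT_k=T$. Hence
$$\sum_jF_j(X_j)\ge\sum_jF_j(\bar X_j)-\pi\sum_j(\bar X_j-X_j)_+,\qquad \sum_jF_j(\bar X_j)\ge\pi\sum_kT_k\Phi(x^k;l^k).$$
Lemma 3 and (11) now give (8). □

The next two remarks cover other readings of the assumptions in [1]. We do not claim optimality for them.

*Remark 1:* Section III of [1] writes the norm bound only for the mean service vector. If $\sigma=0$ and we know only that $w_i^t\in[0,1]^m$, divide all work by $\sqrt m$. Then (8) holds with $\pi\sqrt m$ in place of $\pi$. The leading factor per worker becomes $K_i\sqrt m+m$, compared with $Nm$ in (1).

*Remark 2:* Suppose that $\eta$ is a measurement error that earns no utility, so that observations may leave $[0,1]$. Theorem 1 does not use that range, and Lemma 4 applies to the true work. The function $D$ is 1-Lipschitz in $d$ for the $\ell_1$ norm. Subtracting the observed work $Z'$ in place of $Z$ thus adds at most $2\|Z'-Z\|_1$ per stage to (11). Hoeffding's inequality gives $\|Z'-Z\|_1\le\sigma\sqrt{2NnK_IL}$ except with probability $2Ne^{-L}$. So (8) holds with probability at least $1-2\delta$ after adding $\tilde O(\pi\sigma\sqrt{NT\sum_iK_i})$.

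## VI. LOWER BOUND

**Theorem 3:** *There is an absolute constant $c>0$ with the following property. Let $2\le m\le\min\{N,T\}$, let $K_i\le N/2$ for all $i$, and let $\sigma\in[0,1]$. For every scheduler that respects the capacities, some instance of Section III has*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\pi\Big(\frac{B\sqrt T}{\ln^2(mT)}+\min\Big\{N,\,T\sum_iK_i\Big\}\Big).$$

**Lemma 5:** *Consider one worker of capacity $K$ and $p\ge16K$ tasks. Each task belongs to a hidden set $G$ independently with probability $K/p$. Suppose that*
$$Y_j(t)=c_0+\Delta\mathbf 1\{j\in G\}+\zeta_j(t),\qquad \Delta=\frac\nu8\sqrt{\frac p{KT}},$$
*where $\nu>0$ and the $\zeta(t)$ are i.i.d. centered Gaussian vectors, independent of $G$. Suppose that every $K\times K$ principal submatrix of their covariance is $\succeq\nu^2I$. Then every scheduler makes at most $KT/4$ assignments to $G$ in expectation.*

The proof is in Appendix E.

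*Proof of Theorem 3:* We use four families of instances. In the first three, $F_j(X)=\pi X$. The expected regret is then a sum of nonnegative terms, one for each worker. We draw the workers' laws independently. When one worker is analyzed, the observations of the others count as private randomness. The noise $\eta$ is zero except in Family 3.

*Family 1: capacity.* Give at least $\lfloor N/2\rfloor$ tasks the vector $e_1$, and at least as many the vector $e_2$. Let $w_i^t\in\{e_1,e_2\}$. One of the two values, chosen uniformly in advance, has probability $\frac12+\Delta$, where $\Delta=1/(8\sqrt T)$.

Even if $w_i^t$ is revealed after every slot, the two hypotheses have relative entropy at most $16\Delta^2T=1/4$. Their total variation distance is therefore at most $1/2$. Averaged over the hypotheses, at most $3K_i/4$ assignments per slot go to the better type. The regret is at least $\pi\sum_iK_i\sqrt T/16$.

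*Common setup for Families 2 and 3.* If $m$ is below an absolute constant, then $b_i=O(K_i)$ and these families are not needed. Otherwise let $p=\lfloor m/2\rfloor$, and give the tasks $j>p$ the zero vector and no noise.

For a worker with $16K_i\le p$, we realize Lemma 5 with $K=K_i$, $c_0\ge0$ and $\nu\le1/4$, after two changes. First, we replace $G$ by the empty set if $|G|>100K_i$, which has probability at most $1/100$. The vector $\vartheta=\sqrt2\Delta\mathbf 1_G$ then satisfies $\|\vartheta\|_2^2\le4\nu^2\le1/4$, because $p\le T$. Second, we clip the Gaussian variables symmetrically, at a level that this worker ever reaches with probability at most $1/100$.

By coupling, the scheduler makes at most $(\frac14+\frac1{100})K_iT$ assignments to $G$ in expectation. Before the first change,
$$\mathbb E\min\{|G|,K_i\}=K_i-\tfrac12\mathbb E\big||G|-K_i\big|\ge K_i-\tfrac12\sqrt{K_i}\ge K_i/2.$$
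So the benchmark makes at least $(\frac12-\frac1{100})K_iT$ such assignments in expectation. The worker's regret is at least
$$\pi\Delta K_iT/5=\pi\nu\sqrt{pK_iT}/40.\tag{12}$$

*Family 2: dimension.* Split the workers with $K_i\le\sqrt m$ into $O(\ln m)$ groups of the form $K'/2<K_i\le K'$, with $K'$ a power of two. Take the largest group, and give all other workers zero service.

We use the restricted isometry theorem for random sign matrices [20, Thm. 5.2]. For an absolute constant $C$ and $d=\lceil CK'\ln m\rceil$, it provides $z_1,\dots,z_p\in\{\pm d^{-1/2}\}^d$ such that any $K'$ of them have Gram matrix $\succeq I/2$. For large $m$ we have $p+2d\le m$ and $16K'\le p$.

Let $z^+$ and $z^-$ denote positive and negative parts. With $a=(8d)^{-1/2}$, and padding with zeros, put
$$v_j=\tfrac1{\sqrt2}(e_j,z_j^+,z_j^-),\qquad w_i^t=(\vartheta,\ a\mathbf 1+\chi,\ a\mathbf 1-\chi).$$
The coordinates of $\chi$ are fresh independent $\mathcal N(0,4\nu^2)$ variables clipped to $[-a,a]$, where $2\nu=a/\sqrt{2\ln(200mT)}$. All coordinates of $w_i^t$ are nonnegative, and $\|w_i^t\|_2^2\le\frac14+4a^2d\le1$. Moreover,
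$$\langle v_j,w_i^t\rangle=\tfrac14+\Delta\mathbf 1\{j\in G\}+\langle z_j,\chi\rangle/\sqrt2.$$
Before clipping, the covariance condition of Lemma 5 holds. By (12), each worker in the group contributes $\Omega(\pi\sqrt{mT}/\ln(mT))$. The total is
$$\Omega\big(\pi\,|\{i:K_i\le\sqrt m\}|\sqrt{mT}/\ln^2(mT)\big).$$

*Family 3: task-specific noise.* Suppose $\sigma>0$. Put $v_j=(e_j+e_m)/\sqrt2$ for $j\le p$. For workers with $16K_i\le p$, put $w_i^t=\vartheta+e_m/2$; the others have zero service and no noise. Let the $\eta_{ij}(t)$ be independent $\mathcal N(0,\nu^2)$ variables clipped to $[-\sigma/4,\sigma/4]$, where $\nu=\sigma/(4\sqrt{2\ln(200mT)})$. The work lies in $[0,1]$. By (12), each of these workers contributes $\Omega(\pi\sigma\sqrt{K_imT/\ln(mT)})$.

*Family 4: number of tasks.* Let $n=T\sum_iK_i$, $N'=\min\{N,n\}$ and $q=1/(2\lceil n/N'\rceil)$. Put $v_j=e_1$ and $F_j(X)=\pi\min\{X,1/2\}$. Let $w_i^t$ equal $e_1$ with probability $q$, and zero otherwise.

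The allocation $x_{ij}=K_i/N'$ for $j\le N'$ is feasible. It gives each of these tasks mean work at most $1/2$, so the benchmark is at least $\pi qn$. Realized work is an integer, so $F_j(X_j)\le\pi X_j/2$. Every scheduler thus earns at most $\pi qn/2$ in expectation, and its regret is at least $\pi qn/2\ge\pi N'/8$. This term comes from the indivisibility of work, and it remains when the laws are known.

Finally, $K_i>\sqrt m$ implies $\sqrt m=O(K_i)$, and $16K_i>p$ implies $\sigma\sqrt{K_im}=O(K_i)$. Family 1 thus covers the terms of $B$ omitted by Families 2 and 3. The largest of the four bounds is at least their average, which proves the theorem. □

**Corollary 1:** *If $2\le m\le\min\{N,T\}$ and $2\max_iK_i\le N\le T\sum_iK_i$, then the minimax expected regret in the model of Section III is*
$$\tilde\Theta\Big(\pi\sqrt T\sum_{i=1}^M\big(K_i+\sqrt m+\sigma\sqrt{K_im}\big)+\pi N\Big).$$

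*Proof:* The regret never exceeds $\pi TB$. Apply Theorem 2 with $\delta=1/T$, and apply Theorem 3. □

## VII. CONCLUSION

For tasks with a common window and independent workers with i.i.d. service vectors in the unit ball, we have determined the regret up to logarithmic factors in the range of Corollary 1. Variability shared by a worker's tasks costs $(K_i+\sqrt m)\sqrt T$. The product $\sqrt{K_im}$ arises only from task-specific noise, and repair reduces the cost of having many tasks to an additive term. The exact logarithmic factors remain open. We have not treated tasks with different arrival times or deadlines.

## APPENDIX

### A. PROOF OF LEMMA 1

Minimize $\ln\det A+\sum_jx_j/\beta_j$ over $0<\beta_j\le K/m$. As the smallest weight tends to zero, the first term falls at most logarithmically and the second grows like its reciprocal. So a minimizer exists.

The derivative in $\beta_j$ is $x_j(\|v_j\|_{A^{-1}}^2-\beta_j^{-2})$. At the minimizer it is nonpositive, which gives the first claim. It vanishes when $\beta_j<K/m$. Hence
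$$\sum_{j:\,\beta_j<K/m}\frac{x_j}{\beta_j}\le\sum_jx_j\beta_j\|v_j\|_{A^{-1}}^2=\operatorname{tr}(A^{-1}A)\le m.$$
The remaining indices contribute at most $(m/K)\sum_jx_j\le m$. □

### B. PROOF OF LEMMA 2

Write $w=w^t$ and $\rho_s=\bar\rho_s+\eta_s$, where $\bar\rho_s=\langle v_{j_s},w-\theta_s\rangle$. Since $\|v_{j_s}\|_2\le1$,
$$\|w-\theta_{s+1}\|_2^2\le\|w-\theta_s\|_2^2-2\rho_s\bar\rho_s+\rho_s^2=\|w-\theta_s\|_2^2-\bar\rho_s^2+\eta_s^2.$$
Thus $\sum_s\bar\rho_s^2\le1+K\sigma^2$. Put $\xi_s=\beta_{j_s}\rho_sA^{-1}v_{j_s}$. By Lemma 1, on every outcome,
$$\sum_s\|\xi_s\|_A^2\le\sum_s\rho_s^2\le2+4K\sigma^2\le4\gamma^2.\tag{13}$$

Let $\mathcal F_s$ be generated by $w$, the selected blocks, and the first $s$ tasks with their outcomes. The blocks are disjoint, so $\eta_s$ has mean zero given $\mathcal F_{s-1}$ and $j_s$. Therefore $\mathbb E[\xi_s\mid\mathcal F_{s-1}]=A^{-1}A_{H_s}(w-\theta_s)$. It follows that
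$$\hat w=g+\Xi,\qquad g=A^{-1}\sum_sA_{H_s}w,\qquad \Xi=\sum_s\big(\xi_s-\mathbb E[\xi_s\mid\mathcal F_{s-1}]\big).$$
Block $H$ is selected with probability $q_H$, independently of $w$, and $\sum_Hq_HA_H=A$. Hence $\mathbb E\langle v_j,\hat w\rangle=\mathbb E\langle v_j,w\rangle=\mu_j$.

Next we bound $g$. For any scalars $c_j$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_jx_j\beta_jc_jv_j\Big\|_{A^{-1}}^2\le\sum_jx_j\beta_jc_j^2.$$
Take $c_j=\langle v_j,w\rangle/q_H$ on the selected blocks with $q_H>1/2$, and $c_j=0$ elsewhere. Each of these at most $K$ blocks adds at most $2K/m$ to the right side. At most one other block is selected. For that block, Lemma 1 and the triangle inequality give $\|A_Hw\|_{A^{-1}}\le1$. Thus $\|g\|_A\le\sqrt2K/\sqrt m+1\le2\gamma$.

The vector $g$ is $\mathcal F_0$-measurable, and martingale increments are orthogonal. By (13), $\mathbb E\|\hat w\|_A^2\le4\gamma^2+4\gamma^2$.

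For the tail, (13) shows that each increment of $\Xi$ has norm at most $4\gamma$. It also shows that, after any stopping time, the rest of the martingale has conditional second moment at most $4\gamma^2$. By Doob's inequality, the martingale moves a further distance of $4\gamma$ with conditional probability at most $1/4$. Restart each time this happens. Each completed move has length at most $8\gamma$, so $\|\Xi\|_A>8\gamma a$ requires at least $a$ completed moves. This has probability at most $4^{-a}$. □

### C. PROOF OF LEMMA 3

Put $W_k=\sum_{i,j}\omega^k_{ij}x^k_{ij}$ and $V_k=\Psi_k(x^k)-\Phi^*$. Since $u^k\ge\mu$ and $h\ge0$, we have $V_k\ge0$.

The Lipschitz property gives $\Phi(x^k;u^k)\le\Phi(x^k;l^k)+W_k$. Also $h(p)\le p\ln(NT)+1/(NT)$ and $1+\ln(NT)\le L$. Together these give
$$V_k+\big(\Phi^*-\Phi(x^k;l^k)\big)\le LW_k+M/T.\tag{14}$$
Both terms on the left are nonnegative.

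For $p,q\in[0,1]$, let $J(p,q)=2h(\frac{p+q}2)-h(p)-h(q)\ge0$. For $p+q>0$, Pinsker's inequality gives
$$J(p,q)=p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}\ge\frac{(p-q)^2}{2(p+q)}\ge\frac{q-3p}2.$$
The resulting bound also holds at $p=q=0$.

Compare the maximizer $x^k$ of $\Psi_k$ with $(x^k+x^{k+1})/2$. Concavity of $\Phi(\cdot;u^k)$ and the inequality $\omega^{k+1}\le\omega^k$ give
$$\Psi_k(x^k)-\Psi_k(x^{k+1})\ge\sum_{i,j}\omega^k_{ij}J(x^k_{ij},x^{k+1}_{ij})\ge\sum_{i,j}\omega^{k+1}_{ij}J(x^k_{ij},x^{k+1}_{ij})\ge\frac{W_{k+1}-3\varepsilon_k}2.$$
The intervals are nested, so $\Psi_{k+1}\le\Psi_k$. Hence $V_k-V_{k+1}\ge(W_{k+1}-3\varepsilon_k)/2$. By (14), $W_{k+1}\ge(V_{k+1}-M/T)/L$. Applying this to half of the $W_{k+1}$ term yields
$$\tfrac14W_{k+1}+\big(1+\tfrac1{4L}\big)V_{k+1}\le V_k+\tfrac32\varepsilon_k+M/T.$$

Multiply by $a_k$ and sum over $k<E$. The terms $a_kV_k$ telescope, and so
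$$\tfrac14\sum_{k<E}a_kW_{k+1}\le a_1V_1+\tfrac32\sum_{k<E}a_k\varepsilon_k+M.$$
We have $T_{k+1}\le5a_k$, $T_1\le4$, $W_1\le B$, $M\le B$ and $V_1\le LB+M$. With (9) and (10), this gives
$$\sum_kT_kW_k=O(LB\sqrt T+L^4B\sqrt m).$$
Multiplying (14) by $T_k$ and summing proves the lemma. □

### D. PROOF OF LEMMA 4

Let $x$ be the minimizer that is used. Write $l=l^k$, $\lambda_j=\lambda_j(x)$, $z_j=n\lambda_j$ and $n'=r-n\ge n$. For the analysis only, define
$$\tilde Z_j=\sum_t\sum_{i\in I}\mathbf 1\{j\in S_i(t)\}\,Y_{ij}(t)\,l_{ij}/\mu_{ij},$$
where $t$ runs over the stage and $0/0=0$. This is a sum of independent variables in $[0,1]$. Its mean is $z_j$, and $\tilde Z_j\le Z_j$. For every $y\in\mathcal P_I$,
$$D(d-Z,n')\le D(d,r)+\sum_j\big(r\lambda_j-\tilde Z_j-n'\lambda_j(y)\big)_+.\tag{15}$$
We construct a $y$ that makes the last sum small.

*Small tasks.* If $z_j<3L$, set $y_{ij}=x_{ij}$ for all $i$. The term of task $j$ is then at most $z_j$. These tasks contribute at most $3NL$.

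Call the other tasks large. By (3), except with probability $2Ne^{-L}$, all of them satisfy
$$z_j-\sqrt{2z_jL}\le\tilde Z_j\le2z_j.$$
Then $\alpha_j=1+(z_j-\tilde Z_j)/(n'\lambda_j)$ lies in $[0,2]$, and $r\lambda_j-\tilde Z_j=n'\alpha_j\lambda_j$. The term of a large task in (15) is thus at most
$$\sum_{i\in I}n'l_{ij}(\alpha_jx_{ij}-y_{ij})_+.$$
We bound these contributions for each worker $i$.

*Large tasks with $x_{ij}>1/2$.* Set $y_{ij}=x_{ij}$. There are at most $2K_i$ such tasks. Since $x_{ij}l_{ij}\le\min\{1,\lambda_j\}$, each contributes at most
$$\frac{x_{ij}l_{ij}}{\lambda_j}\sqrt{2n\lambda_jL}\le\sqrt{2nL}.$$

*Large tasks with $x_{ij}\le1/2$.* Call this set $\mathcal J_i$. Task $j$ requests $\alpha_jx_{ij}\le1$. Grant the requests in decreasing order of $l_{ij}$ until the budget $\sum_{j\in\mathcal J_i}x_{ij}$ runs out, and let $y_{ij}$ be the amount granted. This keeps $y$ in $\mathcal P_I$.

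If every request is met, the contribution is zero. Otherwise let $\tau$ be the rate $l_{ij}$ of the first request that is not met in full. All refused mass has rate at most $\tau$. All granted mass has rate at least $\tau$, and it totals the budget. With sums over $\mathcal J_i$, the contribution therefore equals
$$n'\Big(\sum_j\min\{l_{ij},\tau\}\alpha_jx_{ij}-\tau\sum_jx_{ij}\Big)\le\sum_jc_j(z_j-\tilde Z_j),\qquad c_j=\frac{\min\{l_{ij},\tau\}\,x_{ij}}{\lambda_j}\in[0,1].$$

For fixed $i$ and $\tau$, the set $\mathcal J_i$ and the $c_j$ are determined before the stage. The variable $\sum_jc_j\tilde Z_j$ is a sum of independent terms, one for each worker of the class and each slot. Each term lies in $[0,2K_i]$, because capacities within a class differ by less than a factor of two. The mean is $\sum_jc_jz_j\le nK_i$. By (3), the contribution is at most $2K_i\sqrt{nL}$ except with probability $e^{-L}$.

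Take a union bound over $i\in I$ and the at most $N$ values of $\tau$. Since $2\sqrt2+2\le5$, the lemma follows. □

### E. PROOF OF LEMMA 5

Let $n_j$ count the assignments of task $j$, and put $\bar n_j=\mathbb E[n_j\mid j\notin G]$. Since $\Pr(j\notin G)\ge1/2$, we have $\sum_j\bar n_j\le2KT$.

Compare the joint laws of the history and $G\setminus\{j\}$ under $j\notin G$ and under $j\in G$. A slot in which $j$ is not assigned adds no relative entropy. A slot in which it is assigned adds at most $\Delta^2/(2\nu^2)$, by the covariance condition. The chain rule and Pinsker's inequality give
$$\mathbb E[n_j\mid j\in G]\le\bar n_j+\frac{T\Delta}{2\nu}\sqrt{\bar n_j}.$$
Multiply by $K/p$, sum over $j$, and apply the Cauchy–Schwarz inequality:
$$\mathbb E\sum_{j\in G}n_j\le\frac Kp\Big(2KT+\frac{T\Delta}{2\nu}\sqrt{2pKT}\Big)\le\frac{KT}8+\frac{\sqrt2\,KT}{16}\le\frac{KT}4.\qquad\square$$
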